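\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\St}{\mathrm{St}_{\KK,p,n}}
\newcommand{\Sk}{\mathrm{Skew}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bF}{\overline{\mathcal{F}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sE}{\mathsf{E}}
\DeclareMathOperator{\Tr}{Tr}
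\DeclareMathOperator{\TrR}{Tr_{\R}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lead}{lt}
\DeclareMathOperator{\ev}{ev}

\begin{document}
\title{Closed-form geodesics on Stiefel manifolds:\\ a classification of the invariant metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen expressed the geodesics of a two-parameter family of metrics on the Stiefel manifold of $n\times p$ matrices by exponentials of size at most $2p$. We determine how far such formulas extend among all metrics invariant under left multiplication, for every $n>p$, over $\R$ and $\C$. The column space of every geodesic can be written with matrix exponentials if and only if the metric is {\it layered}, a Gram--Schmidt type condition relative to an ordered orthogonal splitting of $\R^p$ or $\C^p$. For a layered metric, one exponential of size at most $2p$ per layer gives the geodesic up to a rotation inside the layers. For every other invariant metric, no formula made of sums and products of matrix exponentials exists, whatever their number and size, even on a set of initial data of positive measure. No symmetry under right multiplication is assumed. As an application, we find all column weightings of Nguyen's metrics that keep closed-form geodesics.

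\medskip\noindent{\bf Mathematics Subject Classification} 53C22 $\cdot$ 53C30 $\cdot$ 37J35 $\cdot$ 65F60
\end{abstract}

\section{Introduction}
Algorithms in optimization and statistics on the Stiefel manifold often move along geodesics, so the choice of a metric is limited by our ability to compute them. Edelman, Arias and Smith \cite{EAS} gave formulas for the embedded and the canonical metric. H\"uper, Markina and Silva Leite \cite{HMS} placed both in one family. The main theorem of Nguyen \cite{Nguyen} computes the geodesics of that family with exponentials whose size depends only on the number of columns; see also \cite{ZH}. The family has two parameters, while the metrics invariant under left multiplication by orthogonal matrices have on the order of $p^4$. The latter include the metrics that give different weights to different columns \cite{BCS}.

Several sufficient conditions for explicit geodesics are known. Bogoyavlensky \cite{Bog} studied the Euler equations attached to a chain of subalgebras. Arvanitoyeorgos and Souris \cite{AS} found geodesics that are products of two one-parameter subgroups, and Souris \cite{Souris} found products of any length. The work closest to ours is that of Jovanovi\'c, \v{S}ukilovi\'c and Vukmirovi\'c \cite{JSV}, who write down the product formula for chains in Hamiltonian form. Other invariant metrics on Stiefel manifolds are known to have integrable geodesic flows \cite{FJ}. In the negative direction, Aslam, Burns and Irvine \cite{ABI} used the poles of the free rigid body in complex time to restrict left-invariant metrics on $\mathrm{SU}(2)$. Wang and Lim \cite{WL} proved that the {\it endpoint} problem of the canonical metric has no closed-form solution. We are not aware of a converse to the formulas for the {\it initial value} problem that covers all invariant metrics on a general Stiefel manifold.

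We prove such a converse. We define layered metrics and extend the reduced formula of \cite{Nguyen} to them. This part adapts the chain construction of \cite{Bog,Souris,JSV}. Our main result is that an invariant metric is layered as soon as the column spaces of its geodesics have a closed form. The splitting into layers is not assumed: it is recovered from the geodesic flow.

Here, closed form means a finite sum of terms $t^k\exp(\lambda t)$ with matrix coefficients. This includes the geodesic formulas cited above, but not elliptic functions. For the column space $Y(t)Y(t)^{\ft}$ of a geodesic, our classification is complete. For the frame $Y(t)$ it is complete when the column weights have multiplicity at most two in the real case, or one in the complex case. For higher multiplicities it leaves an Euler--Arnold equation inside the layers, which does not involve $n$ and whose closed-form cases we do not classify.

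The proof treats the frequencies of the flow as algebraic functions on the cotangent bundle. The sum of the squares of the extreme frequencies is a quadratic first integral, and its column weights give the layers. We verify this by comparing orders of growth in imaginary time. Looking at a Hamiltonian torus motion through valuations is an idea we take from Knop \cite{Knop}, although none of his results is needed.

Section~\ref{sec:not} fixes notations. Section~\ref{sec:geo} proves the geodesic formula and states the classification. We study frequencies in Section~\ref{sec:freq} and prove the classification in Section~\ref{sec:proof}. Section~\ref{sec:app} contains applications.

\section{Notations and background}\label{sec:not}
Throughout, $1\le p<n$ and $\KK$ is $\R$ or $\C$. As in \cite{Nguyen}, $\ft$ is the conjugate transpose, $\TrR=\Real\Tr$, and $I_{h,p}$ consists of the first $p$ columns of $I_h$. We write $\|\cdot\|$ for the Frobenius norm, $\Sk_p$ for the $\ft$-antisymmetric $p\times p$ matrices, and $\mathrm{U}_n$ for $\mathrm{O}(n)$ or $\mathrm{U}(n)$. On $\St=\{Y\in\KK^{n\times p}:Y^\ft Y=I_p\}$ we put
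\[
\Pi=YY^\ft,\qquad \Pi_0=I_n-\Pi .
\]
A tangent vector at $Y$ is $\eta=YA+\eta_\perp$, with $A\in\Sk_p$ and $Y^\ft\eta_\perp=0$.

A metric is {\it invariant} if left multiplication by $\mathrm{U}_n$ preserves it. The invariant metrics are exactly
\begin{equation}\label{eq:metric}
\langle\eta,\eta\rangle=\tfrac12\TrR(A^\ft\,\cG A)+\Tr(\eta_\perp G\eta_\perp^\ft),
\end{equation}
where $G$ is a positive definite $p\times p$ matrix and $\cG$ is a positive definite $\R$-linear operator on $\Sk_p$. Indeed, the stabilizer $\mathrm{U}_{n-p}$ of a point fixes $A$. Its element $-I$ rules out cross terms. Its real span is the full matrix algebra, so an operator on the $\eta_\perp$ commuting with it is a right multiplication. We call the eigenvalues of $G$ the {\it column weights}. The family of \cite{Nguyen} is $G=\alpha_0I_p$, $\cG=2\alpha_1\,\mathrm{id}$.

We write a covector at $Y$ as $\eta\mapsto\frac12\TrR P^\ft A+\TrR N^\ft\eta_\perp$, with $P\in\Sk_p$ and $Y^\ft N=0$. The momentum map of $\mathrm{U}_n$ is
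\[
\mu=YPY^\ft+NY^\ft-YN^\ft,\qquad\text{and}\qquad P=Y^\ft\mu Y,\quad N=\mu Y-YP .
\]
Thus the cotangent bundle is $\cT=\{(Y,\mu)\in\St\times\Sk_n:\Pi_0\mu\Pi_0=0\}$. We normalize the Poisson bracket as follows: if $z$ is the pairing with a vector field and $u$ depends only on $Y$, then $\{z,u\}$ is the derivative of $u$ along that field. Brackets with matrices are taken entrywise.

An {\it invariant Hamiltonian} is a real $\mathrm{U}_n$-invariant function on $\cT$ which is a quadratic form on each fiber. By the argument above, it can be written as
\[
H'=\tfrac14\TrR(P^\ft\,\cW'P)+\tfrac12\Tr(NW'N^\ft)
\]
with $W'$ and $\cW'$ self-adjoint, not necessarily definite. It satisfies
\begin{equation}\label{eq:ham}
\{H',Y\}=NW'+Y\,\cW'P,\qquad \{H',\mu\}=0 .
\end{equation}
The Hamiltonian $H$ of (\ref{eq:metric}) has $W=G^{-1}$ and $\cW=\cG^{-1}$. A geodesic therefore has constant $\mu$, determined by $P=\cG A$ and $N=\eta_\perp G$ at $t=0$. It is the solution of
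\begin{equation}\label{eq:geo}
\dot Y=\mu YW+Y(\cW P-PW),\qquad P=Y^\ft\mu Y .
\end{equation}

An {\it exponential polynomial} is a finite sum $\sum_jB_jt^{k_j}\exp(\lambda_jt)$, where $k_j\ge0$ are integers, $\lambda_j\in\C$, and the $B_j$ are complex numbers or matrices. Any expression obtained by sums and products from constant matrices and exponentials $\exp(tB)$ is of this type. We allow the number of terms, the exponents and the coefficients to depend on the geodesic in an arbitrary way.

\section{Geodesics for layered metrics}\label{sec:geo}
We call the metric (\ref{eq:metric}) {\it layered} if there are nonzero orthogonal projections $\pi_1,\dots,\pi_m$ of $\KK^p$ with sum $I_p$, and numbers $g_j>0$, such that
\begin{equation}\label{eq:layer}
G=\sum_jg_j\pi_j,\qquad \pi_i(\cG A)\pi_j=g_j\,\pi_iA\pi_j\quad(i>j,\ A\in\Sk_p).
\end{equation}
The $g_j$ need not be distinct or monotone. Put $\pi_{\ge j}=\pi_j+\dots+\pi_m$. Let $\fd\subset\Sk_p$ be the block-diagonal subalgebra, and write $A_\fd=\sum_j\pi_jA\pi_j$. By (\ref{eq:layer}), $\cG$ preserves $\fd$, hence also $\fd^\perp$. Its restriction to $\fd$ is an arbitrary positive definite operator, and
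\[
\langle\eta,\eta\rangle=\tfrac12\TrR(A_\fd^\ft\,\cG A_\fd)+\sum_jg_j\big\|\big(I_n-Y(\pi_1+\dots+\pi_j)Y^\ft\big)\eta\pi_j\big\|^2 .
\]
So the velocity of each layer of columns is weighted after it has been orthogonalized against that layer and the earlier ones. We set $w_j=1/g_j$, $w_0=0$ and $c_j=w_j-w_{j-1}$.

\begin{theorem}\label{thm:formula}
Let the metric be layered and let $\eta$ be tangent at $\tY$. Write $\eta=\tY A+QR$, where the $k\le p$ columns of $Q$ are an orthonormal basis of the column span of $\eta_\perp$. Put
\[
P=\cG A,\quad \hat P=\begin{bmatrix}P&-GR^\ft\\ RG&0\end{bmatrix},\quad E_j=\diag(\pi_{\ge j},I_k),\quad \hat P_j=E_j\hat PE_j .
\]
The geodesic with $Y(0)=\tY$ and $\dot Y(0)=\eta$ is
\begin{equation}\label{eq:formula}
Y(t)=\begin{bmatrix}\tY&Q\end{bmatrix}\exp(tc_1\hat P_1)\cdots\exp(tc_m\hat P_m)\,I_{p+k,p}\,K(t),
\end{equation}
where $K(t)\in\mathrm{U}_p$ is the block-diagonal solution of
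\begin{equation}\label{eq:block}
\dot K=K(\cW L-LW),\qquad L=K^\ft P_\fd K,\qquad K(0)=I_p .
\end{equation}
If $A_\fd$ commutes with $P_\fd$, then $K(t)=\exp t(A_\fd-P_\fd W)$.
\end{theorem}

\begin{proof}
For $L\in\fd$ we have $\cW L-LW\in\fd$. So (\ref{eq:block}) is an equation on a compact group and has a global solution. The last assertion follows by substitution, since $\cW P_\fd=A_\fd$.

Put $S_{m+1}=\diag(K,I_k)$, $S_j=\exp(tc_j\hat P_j)S_{j+1}$, $E_{m+1}=\diag(0,I_k)$ and $x=S_1^\ft\hat PS_1$. The matrix $S_{j+1}$ commutes with $E_{j+1}$. Starting from $E_1=I$, induction gives
\[
E_jxE_j=S_j^\ft\hat P_jS_j=S_{j+1}^\ft\hat P_jS_{j+1}.
\]
On the range of $E_j-E_{j+1}$, the matrix $S_{j+1}$ acts as $K$. Hence the upper left $p\times p$ block $x_{11}$ of $x$ has block-diagonal part $L$. By the product rule,
\[
S_1^\ft\dot S_1=\sum_jc_jE_jxE_j+\diag(\cW L-LW,0).
\]
The sum multiplies $\pi_ix_{11}\pi_j$ by $w_{\min(i,j)}$, and $x_{21}\pi_j$ by $w_j$. Using (\ref{eq:layer}), we obtain
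\[
S_1^\ft\dot S_1I_{p+k,p}=\begin{bmatrix}\cW x_{11}\\ x_{21}W\end{bmatrix}=xI_{p+k,p}W+I_{p+k,p}(\cW x_{11}-x_{11}W).
\]
The momentum of the initial data is $\mu=[\tY\ Q]\hat P[\tY\ Q]^\ft$. The curve (\ref{eq:formula}) is $Y=[\tY\ Q]S_1I_{p+k,p}$, so $Y^\ft\mu Y=x_{11}$. Multiplying the last display by $[\tY\ Q]S_1$ gives (\ref{eq:geo}).
\end{proof}

For the metrics of \cite{Nguyen}, take $m=1$ and $\alpha=\alpha_1/\alpha_0$. Then
\[
c_1\hat P_1=\begin{bmatrix}2\alpha A&-R^\ft\\ R&0\end{bmatrix},\qquad K(t)=\exp((1-2\alpha)tA),
\]
and (\ref{eq:formula}) is the second formula of \cite[Theorem 1]{Nguyen}. In general, $K$ cancels in $YY^\ft$, so the column space has a closed form whatever $\cG$ does on $\fd$. Our main theorem says this happens for no other metric.

\begin{theorem}\label{thm:main}
Let $n>p$ and $\KK=\R$ or $\C$. For an invariant metric on $\St$, the following are equivalent.
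\begin{enumerate}
\item[(a)] The metric is layered.
\item[(b)] For every geodesic, $Y(t)Y(t)^\ft$ is an exponential polynomial.
\item[(c)] There is a non-scalar $\ft$-symmetric $T\in\KK^{n\times n}$ such that the initial data for which $\Tr Y(t)^\ft TY(t)$ is an exponential polynomial do not form a null set in the tangent bundle.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:formula} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. The next two sections prove (c)$\Rightarrow$(a).

\section{Frequencies of the geodesic flow}\label{sec:freq}
In this section the metric is any invariant metric. Let $\cR$ be the ring of complex-valued functions on $\cT$ that are polynomials in the entries of $Y$, $Y^\ft$ and $\mu$. It is closed under the bracket. The derivation $D=\{H,\cdot\}$ is the time derivative along geodesics.

The complexified equations of $\cT$ define a vector bundle over an orbit of $\mathrm{SO}(n,\C)$ or $\mathrm{GL}(n,\C)$. This affine variety is smooth and irreducible, and $\cT$ is its Zariski dense set of real points. Hence $\cR$ is a normal Noetherian domain. Let $\cF$ be its fraction field and $\bF$ an algebraic closure. Derivations extend uniquely from $\cF$ to $\bF$, and so does the bracket. In particular, the automorphisms of $\bF$ over $\cF$ commute with $D$. Let $\sE$ be the Euler derivation that counts the degree in $\mu$, so that $[\sE,D]=D$.

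\subsection{Eigenfunctions}
Let $\cE_0\subset\bF$ be the kernel of $D$. It is an algebraically closed field, and we call its elements {\it first integrals}. For $\lambda\in\cE_0$, put $\cE_\lambda=\{F\in\bF:DF=\lambda F\}$. We call $\lambda$ a {\it frequency} if $\cE_\lambda\ne0$. Taking products, inverses and roots of eigenfunctions shows that the frequencies form a $\QQ$-vector space. The sum of the $\cE_\lambda$ is direct.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] No $v\in\bF$ satisfies $Dv=1$. Hence $D^ku=0$ implies $Du=0$.
\item[(ii)] $\{\cE_\lambda,\cE_{\lambda'}\}\subset\cE_{\lambda+\lambda'}$, and $\{\lambda,\cE_0\}=0$ for every frequency $\lambda$.
\item[(iii)] Every frequency $\lambda$ satisfies $\sE\lambda=\lambda$ and is integral over $\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) After averaging the conjugates of $v$, we may assume $v=a/b$ with $a,b\in\cR$ and $b\ne0$. Along a geodesic on which $b$ is not identically zero, analyticity gives $a(t)=(t+\mathrm{const})\,b(t)$. As $a(t)$ is bounded, $b(t)\to0$ along every geodesic. The flow preserves the Liouville measure on the compact set $\|\mu\|\le1$. By dominated convergence the integral of $|b|^2$ over this set is zero, a contradiction. If $D^{j+1}u=0\ne D^ju$ with $j\ge1$, then $v=D^{j-1}u/D^ju$ would satisfy $Dv=1$.

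(ii) For nonzero $F\in\cE_\lambda$ and $F'\in\cE_{\lambda'}$, let $u=\{F,F'\}/(FF')$. Since $D$ is a derivation of the bracket,
\[
Du=\frac{\{\lambda,F'\}}{F'}+\frac{\{F,\lambda'\}}{F},\qquad D^2u=2\{\lambda,\lambda'\},\qquad D^3u=0 .
\]
By (i), $Du=0$. This is the first claim, and the case $\lambda'=0$ gives the second.

(iii) For nonzero $F\in\cE_\lambda$ we have $D(\sE F/F)=\sE\lambda-\lambda$, which is a first integral. It vanishes by (i).

Suppose a coefficient $a$ of the minimal polynomial of $\lambda$ over $\cF$ is not in $\cR$. By normality, $a$ has a pole at a prime of height one. Let $v$ be the valuation of that prime and $s$ a uniformizer. The local ring is stable under $D$. Write $a=s^{-k}a_1$ with $a_1$ a unit and $k>0$. Since $Da=0$, the element $Ds/s=Da_1/(ka_1)$ is in the local ring. Therefore $v(Db)\ge v(b)$ for all $b\in\cF$.

Extend $v$ to $\bF$. After replacing $\lambda$ by a conjugate, we have $v(\lambda)<0$. Take a nonzero $F\in\cE_\lambda$ and a nontrivial relation $\sum_{j=0}^db_jF^j=0$ over $\cF$. Applying $\lambda^{-i}D^i$ gives
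\[
\sum_{j=0}^d(j^i+\varepsilon_{ij})\,b_jF^j=0,\qquad v(\varepsilon_{ij})>0,\qquad 0\le i\le d .
\]
Modulo the maximal ideal, the matrix of this system is a Vandermonde matrix, so it is invertible. Then all $b_jF^j$ vanish, a contradiction.
\end{proof}

Let $\cA$ be the set of $u\in\cR$ that are finite sums $u=\sum u_\lambda$ with $u_\lambda\in\cE_\lambda$. The {\it spectrum} of $u$ is the set of $\lambda$ with $u_\lambda\ne0$. By Lemma~\ref{lem:basic}, $\cA$ is a Poisson algebra, and it contains the entries of $\mu$.

Call an automorphism $\sigma$ of $\bF$ a {\it symmetry} if its restriction to $\cF$ is complex conjugation or the action of an element of $\mathrm{U}_n$, possibly the identity. A symmetry commutes with $D$, so $\sigma\cE_\lambda=\cE_{\sigma\lambda}$ and $\sigma\cA=\cA$.

\begin{lemma}\label{lem:inA}
Under condition (c) of Theorem~\ref{thm:main}, all entries of $\Pi$ belong to $\cA$.
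\end{lemma}

\begin{proof}
Let $u=\Tr(T\Pi)$. An exponential polynomial solves a linear differential equation with constant coefficients. So at each point of the set in (c), one of the functions $\det(D^{i+j}u)_{0\le i,j\le k}$ vanishes. The zero set of a nonzero element of $\cR$ is null, so one of these determinants vanishes identically. It is the Wronskian of $u,Du,\dots,D^ku$, and these elements are therefore linearly dependent over $\cE_0$ \cite[Lemma 1.12]{PS}. Hence $u$ is a sum of generalized eigenvectors of $D$. These are eigenvectors: if $F=(D-\lambda)v$ were a nonzero element of $\cE_\lambda$, then $D(v/F)=1$. Thus $u\in\cA$.

Bracketing with the entries of $\mu$ shows that $\Tr([T,\zeta]\Pi)\in\cA$ for all $\zeta\in\Sk_n$. The traceless $\ft$-symmetric matrices form an irreducible real $\Sk_n$-module, and $\Tr\Pi$ is constant. The lemma follows.
\end{proof}

Let $\Lambda$ be the $\QQ$-span of the spectra of all elements of $\cA$. It has finite dimension, because eigenfunctions with $\QQ$-independent frequencies are algebraically independent over $\C$. Let $\cL\subset\bF$ be the fraction field of $\bigoplus_{\lambda\in\Lambda}\cE_\lambda$. It is closed under the bracket.

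Let $\cZ=\{z\in\cE_0:\{z,\cE_0\}=0\}$. This field contains $H$ and $\Lambda$. For $\lambda\in\Lambda$ and $z\in\cZ$, define
\[
\partial_\lambda z=\{z,F\}/F,\qquad 0\ne F\in\cE_\lambda .
\]
Two choices of $F$ differ by a factor in $\cE_0$, so this is well defined, and it is $\QQ$-linear in $\lambda$. For $a\in\cE_0$ we have $\{a,F\}/F\in\cE_0$, so the Jacobi identity gives $\{a,\partial_\lambda z\}=0$. Thus $\partial_\lambda$ is a derivation of $\cZ$. These derivations commute, by the Jacobi identity and $\{F,F'\}/(FF')\in\cE_0$. Finally $\partial_\lambda H=\lambda$, so
\[
h(\lambda,\lambda'):=-\partial_\lambda\lambda'=-\partial_\lambda\partial_{\lambda'}H
\]
is a symmetric $\QQ$-bilinear form on $\Lambda$ with values in $\cZ$. It plays the role of the Hessian of $H$ in action variables.

\begin{lemma}\label{lem:real}
The $\R$-algebra generated by the values of $h$ admits an $\R$-algebra homomorphism $\ev$ to $\R$.
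\end{lemma}

\begin{proof}
Choose finitely many real-valued $u\in\cA$ whose spectra span $\Lambda$. Their frequencies $\lambda$ and components $u_\lambda$ generate a finite extension of $\cF$. By the primitive element theorem and the implicit function theorem, this extension embeds in the field of quotients of analytic functions on a small ball in $\cT$. The embedding respects $D$ and the bracket, by uniqueness of their extensions. Pass to a smaller ball on which the $\lambda$ and $u_\lambda$ are analytic, the $u_\lambda$ have no zeros, and distinct elements among the $\pm\lambda$ take distinct values.

Along the geodesic starting at a point $z$ of this ball, $u=\sum u_\lambda(z)\exp(\lambda(z)t)$ for small $t$, hence for all $t$. This function is real and bounded. Therefore $\bar\lambda=-\lambda$ and $\overline{u_\lambda}=u_{-\lambda}$ on the ball. Conjugating $h(\lambda,\lambda')=-\{\lambda',u_\lambda\}/u_\lambda$ now gives $h(-\lambda,-\lambda')=h(\lambda,\lambda')$. So $h$ is real-valued on the ball, and we let $\ev$ be evaluation at one of its points.
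\end{proof}

\subsection{Leading terms}
An {\it order} will mean a total order $\prec$ on $\Lambda$ compatible with addition. For example, one can compare lexicographically the values of a list of $\QQ$-linear maps $\Lambda\to\R$ that separate points.

Given an order, let $\nu(u)$ be the largest frequency in a nonzero finite sum $u=\sum u_\lambda$, and let $\lead(u)=u_{\nu(u)}$. Then $\nu(uv)=\nu(u)+\nu(v)$ and $\lead(uv)=\lead(u)\lead(v)$, so both extend to nonzero elements of $\cL$. Put $\nu(0)=-\infty$. Lemma~\ref{lem:basic}(ii) and the quotient rule give $\nu(\{u,v\})\preceq\nu(u)+\nu(v)$ on $\cL$. Since $\nu(u-\lead u)\prec\nu(u)$, it follows that
\begin{equation}\label{eq:lead}
\nu\big(\{u,v\}-\{\lead u,\lead v\}\big)\prec\nu(u)+\nu(v).
\end{equation}

\begin{lemma}\label{lem:third}
Let $f\in\cA$ be a nonzero function of $Y$ alone, and let $\kappa=\nu(f)$ for some order. Then $\partial_\lambda\partial_{\lambda'}\kappa=0$ for all $\lambda,\lambda'\in\Lambda$.
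\end{lemma}

\begin{proof}
We first show that the values of $\nu$ on $\cA\setminus\{0\}$ span $\Lambda$. Let $\lambda$ be in the spectrum of $u\in\cA$. Apply to $u$ the operators $D-\lambda'$ for all other $\lambda'$ in its spectrum. The result is a nonzero $F\in\cE_\lambda$, integral over $\cR$ by Lemma~\ref{lem:basic}(iii). The coefficients $b_j$ of its minimal polynomial lie in $\cR$. They are polynomials in the conjugates of $F$, so they lie in $\cA$. In $\sum b_jF^j=0$, two nonzero terms have the same value of $\nu$. This gives $(j-j')\lambda=\nu(b_{j'})-\nu(b_j)$ for some $j\ne j'$.

Let $\cB\subset\bF$ be the algebraic closure of the field generated by the leading terms of those elements of $\cA$ that depend only on $Y$. Let $u_1,u_2,\dots$ be such elements, and let $u\in\cA$ have degree at most $d$ in $\mu$. A bracket with $u_i$ lowers the degree in $\mu$ by one. By (\ref{eq:lead}), the element
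\begin{equation}\label{eq:iter}
\{\cdots\{\lead u,\lead u_1\},\cdots,\lead u_r\}
\end{equation}
lies in $\cB$ for $r=d$ and is zero for $r=d+1$. The case $d=0$ shows $\{\cB,\cB\}=0$. For $z\in\cB$, the derivation $\{z,\cdot\}$ is a $\cB$-linear combination of derivations $\{\lead u_i,\cdot\}$. Hence its $(d+1)$-st power kills $\lead u$. If also $z\in\cZ$, that power multiplies $\lead u$ by $(\partial_{\nu(u)}z)^{d+1}$. By the first paragraph,
\begin{equation}\label{eq:BZ}
\partial_\lambda z=0\qquad(z\in\cB\cap\cZ,\ \lambda\in\Lambda).
\end{equation}

If $z\in\cZ\cap\cR$ has degree $d$ in $\mu$, then (\ref{eq:iter}) with $u=z$ and all $u_i=f$ shows that $\partial_\kappa^dz\in\cB$. For $z=H$, (\ref{eq:BZ}) then gives $\partial_\kappa^2\lambda=\partial_\lambda\partial_\kappa^2H=0$ for all $\lambda\in\Lambda$.

Now let $\lambda_1,\dots,\lambda_s\in\Lambda$ be the conjugates of $\lambda'$ over $\cF$. By Lemma~\ref{lem:basic}(iii), $z=\sum_i\lambda_i^d$ lies in $\cZ\cap\cR$ and is homogeneous of degree $d$ in $\mu$. So
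\[
d!\sum_i(\partial_\kappa\lambda_i)^d=\partial_\kappa^dz\in\cB\qquad(d\ge1).
\]
As $\cB$ is algebraically closed, it contains $\partial_\kappa\lambda'=\partial_{\lambda'}\kappa$. A second use of (\ref{eq:BZ}) ends the proof.
\end{proof}

\section{Proof of the classification}\label{sec:proof}
We now assume (c). By Lemma~\ref{lem:inA}, the entries of $\Pi_0$ lie in $\cA$.

\subsection{A quadratic first integral and its degree function}
\begin{proposition}\label{prop:deg}
There is an invariant Hamiltonian $J$ with $DJ=0$ such that, for every sufficiently small $\epsilon>0$, the Hamiltonian $H'=J+\epsilon H$ has the following property. There are a unit vector $e\in\KK^n$ and a function $\deg:\cL\to\R\cup\{-\infty\}$, equal to $-\infty$ exactly at $0$, such that with
\[
f=e^\ft\Pi_0e,\qquad \xi=\Big\{\frac{\{H',f\}}{2f},\,\cdot\,\Big\},
\]
the following hold for all $u,v\in\cL$.
\begin{enumerate}
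\item[(D1)] $\deg uv=\deg u+\deg v$, $\deg(u+v)\le\max(\deg u,\deg v)$ and $\deg\{u,v\}\le\deg u+\deg v$. Nonzero first integrals have degree $0$.
\item[(D2)] The entries of $\Pi_0$ have degree at most $\deg f$.
\item[(D3)] If $q\in\R$ and $\deg u\ne q$, then $\deg(\xi u+qu)=\deg u$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Sigma$ be the union of the spectra of the entries of $\Pi_0$. Let $\cV\subset\Sigma$ be the set of vertices of its convex hull in $\Lambda\otimes_\QQ\R$, and put
\[
J=-\tfrac12\sum_{\kappa\in\cV}\kappa^2\in\cZ .
\]
Every symmetry preserves the complex span of the entries of $\Pi_0$ and acts $\QQ$-linearly on $\Lambda$. So it permutes $\Sigma$ and $\cV$, and fixes $J$. Hence $J$ lies in $\cF$, is real, and is $\mathrm{U}_n$-invariant. By Lemma~\ref{lem:basic}(iii), $J\in\cR$ and $\sE J=2J$. Thus $J$ is an invariant Hamiltonian.

Each $\kappa\in\cV$ is the maximum of $\Sigma$ for some order, so Lemma~\ref{lem:third} applies to it. With $b=\ev\circ h$, we get
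\[
b'(\lambda,\lambda'):=-\ev(\partial_\lambda\partial_{\lambda'}H')=\sum_{\kappa\in\cV}b(\kappa,\lambda)b(\kappa,\lambda')+\epsilon\,b(\lambda,\lambda').
\]
Restrict these forms to the span of $\cV$ in $\Lambda\otimes_\QQ\R$. There the sum over $\cV$ is positive semidefinite, and its kernel is the radical of $b$. So $b'$ is positive semidefinite on this span for all small $\epsilon$.

Choose $\kappa\in\cV$ with $b'(\kappa,\kappa)$ maximal, and let $\ell=\frac12b'(\kappa,\cdot):\Lambda\to\R$. By the Cauchy--Schwarz inequality, $\kappa$ maximizes $\ell$ on $\cV$, hence on $\Sigma$. Order $\Lambda$ lexicographically, first by $\ell$, next by a functional whose only maximum on $\Sigma$ is $\kappa$, and then by coordinates in a basis. For this order, $\ell$ is nondecreasing and $\max\Sigma=\kappa$. Define $\deg=\ell\circ\nu$. Then (D1) holds.

The functions $e^\ft\Pi_0e$ span the same space as the entries of $\Pi_0$. So we can choose $e$ with $\nu(f)=\kappa$, which gives (D2). By (\ref{eq:lead}), $\{H',f\}/(2f)$ differs from $\frac12\partial_\kappa H'$ by an element with $\nu\prec0$. If $\nu(u)=\lambda$, it follows that
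\[
\xi u+qu=\big(q+\tfrac12\partial_\lambda\partial_\kappa H'\big)\lead u+u',\qquad \nu(u')\prec\lambda .
\]
The factor in parentheses is a first integral, and $\ev$ sends it to $q-\deg u$. It is therefore nonzero when $\deg u\ne q$, which proves (D3).
\end{proof}

\subsection{Recovering the layers}
Take $H'$, $e$, $f$, $\xi$ and $\deg$ from Proposition~\ref{prop:deg}. The degree of a matrix will mean the largest degree of an entry. Write the spectral decomposition of the matrix $W'$ of $H'$ as
\[
W'=\sum_{j=1}^mq_j\pi_j,\qquad q_1<\dots<q_m .
\]
We will show that the $\pi_j$ are layers for a suitable $\epsilon$. We use the notations $\fd$ and $\pi_{\ge j}$ for this splitting, and put
\[
\Pi_j=Y\pi_jY^\ft,\qquad X=e^\ft Y,\qquad \rho_j=X\pi_jX^\ft,\qquad \psi=\Pi_0e/f .
\]
Then $f=1-\sum\rho_j$ and $e^\ft\psi=1$. Since $n>p$, the row $X$ takes every value in the unit ball of $\KK^p$.

By (\ref{eq:ham}), $\{H',f\}=-2\TrR(N^\ft eXW')$. This is the pairing with the vector field $-2\Pi_0eXW'$. Hence the real derivation $\xi$ satisfies
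\begin{equation}\label{eq:xi}
\xi Y=-\psi XW',\qquad \xi X=-XW' .
\end{equation}
In particular $\{\{H',f\},f\}=4f\,e^\ft YW'Y^\ft e$, and this computation is valid for any unit vector $e$. By polarization the entries of $YW'Y^\ft$ lie in $\cL$. So do those of each $\Pi_j$, which is a polynomial in $YW'Y^\ft$ and $\Pi$.

Say that $u\in\cF$ has {\it weight} $q\in\R$ if $\xi u=-qu$. The real and imaginary parts of the entries of $X\pi_j$ have weight $q_j$. The entries of $P_\fd$ have weight $0$, because they generate right multiplication by block-diagonal elements of $\mathrm{U}_p$, which preserves $\{H',f\}/f$. We will use the following fact repeatedly.
\begin{quote}
$(*)$ If $u\in\cL$ is a finite sum of nonzero terms of distinct weights, then $\deg u$ is the largest of these weights.
\end{quote}
Indeed, each term is a polynomial in $\xi$ applied to $u$, so it lies in $\cL$, and by (D3) its degree equals its weight. For example, $\deg\rho_j=2q_j$, and $\deg f=2q_+$ where $q_+=\max(q_m,0)$.

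\paragraph{Step 1: $W$ is scalar on each block.}
By (D1), the derivation $\{Df/(2f),\cdot\}$ does not raise degrees. By the computation (\ref{eq:xi}) with $H$ in place of $H'$, it sends $\rho_j$ to $-X(W\pi_j+\pi_jW)X^\ft$. For $i>j$, the term of weight $q_i+q_j>2q_j$ must vanish by $(*)$. So $\pi_iW\pi_j=0$, and $W$ commutes with $W'=W_J+\epsilon W$, where $W_J$ is the matrix of $J$.

Thus $W$ and $W_J$ are simultaneously diagonalizable. For all but finitely many $\epsilon$, the eigenspaces of $W'$ are their joint eigenspaces. We fix such a small $\epsilon$, with the corresponding data. Then $W=\sum w_j\pi_j$. As before, set $w_0=0$ and $c_j=w_j-w_{j-1}$, and define
\[
Z=\cW P-\sum_jc_j\,\pi_{\ge j}P\pi_{\ge j}\in\Sk_p .
\]
For $i>j$ we have $\pi_iZ\pi_j=\pi_i(\cW P-w_jP)\pi_j$. To prove (\ref{eq:layer}), it remains to show that $Z\in\fd$ for every $P$.

\paragraph{Step 2: degree bounds for a projected frame.}
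Let $U=Y-\psi X=(I_n-\psi e^\ft)Y$, and put
\[
\beta_l=U\pi_lX^\ft,\qquad \beta=\sum_lq_l\beta_l,\qquad \Phi_l=U\pi_lU^\ft .
\]
These matrices and their $\ft$-transposes have entries in $\cL$, since they are built from $\Pi_l$, $\psi$ and $\psi^\ft$. We claim that
\begin{equation}\label{eq:bounds}
\deg\beta_l\le q_+,\qquad \deg\beta_l^\ft\le q_+,\qquad \deg\Phi_l\le0 .
\end{equation}
Applying $\xi$ to $f\psi=e-YX^\ft$ gives $\xi\psi=\beta/f$, and so $\xi U=-\beta X/f$. Therefore
\[
\xi\beta_l+q_l\beta_l=-\frac{\rho_l}{f}\,\beta,\qquad
\xi\Phi_l=-\frac{\beta\beta_l^\ft+\beta_l\beta^\ft}{f}.
\]
Also $\sum_l\beta_l=UX^\ft=e-\psi$, and $\psi$, $\psi^\ft$ have degree at most $0$ by (D2).

Suppose $d=\max_l\deg\beta_l>q_+$. For $l<m$ we have $\deg(\rho_l/f)<0$, so (D3) gives
\[
\deg\beta_l\le\max\big(q_l,\ d+\deg(\rho_l/f)\big)<d .
\]
Then $\beta_m=e-\psi-\sum_{l<m}\beta_l$ also has degree less than $d$, a contradiction. The transposed equations give the bound on $\beta_l^\ft$ in the same way. Now $\deg\xi\Phi_l\le0$, and (D3) with $q=0$ gives $\deg\Phi_l\le0$.

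\paragraph{Step 3: the off-diagonal blocks of $Z$ depend only on $P_\fd$.}
The invariant Hamiltonian $C_1=\frac14\|\mu\|^2=\frac14\|P\|^2+\frac12\|N\|^2$ is a first integral. Fix $j$ and let $\Theta=\{H-w_jC_1,\rho_j\}$, so that $\deg\Theta\le2q_j$. By (\ref{eq:ham}) and the self-adjointness of $\cW$,
\[
\Theta=X[\cW P-w_jP,\pi_j]X^\ft=\TrR(P^\ft\zeta),
\]
where
\[
\zeta=\sum_{i\ne j}(\cW-w_j)\Gamma_{ij},\qquad \Gamma_{ij}=\pi_iX^\ft X\pi_j-\pi_jX^\ft X\pi_i .
\]
The derivation $\delta=\frac12\{\Theta,\cdot\}$ raises degrees by at most $2q_j$, and $\delta Y=Y\zeta$. As $\zeta\in\Sk_p$, it kills $\Pi$, and hence $\psi$ and $\psi^\ft$.

Fix $l$ and let $M=[\zeta,\pi_l]$, a $\ft$-symmetric matrix. Then $\delta\Pi_l=YMY^\ft$, so
\[
\delta\Phi_l=UMU^\ft,\qquad \delta\beta_l=UMX^\ft,\qquad \delta\rho_l=XMX^\ft .
\]
From $Y^\ft\psi=0$ and $\psi^\ft\psi=1/f$ we get $I_p=U^\ft U-X^\ft X/f$. Inserting this twice in $\Tr M^2$ gives
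\[
\|M\|^2=\Tr\big((\delta\Phi_l)^2\big)-\frac2f\,(\delta\beta_l^\ft)(\delta\beta_l)+\frac{(\delta\rho_l)^2}{f^2}.
\]
By (\ref{eq:bounds}), $\|M\|^2$ lies in $\cL$ and has degree at most $4q_j$.

On the other hand, $M$ is the sum of the terms $M_i=[(\cW-w_j)\Gamma_{ij},\pi_l]$, which have weight $q_i+q_j$. If $i$ is the largest index with $M_i\ne0$, then $\|M_i\|^2\neq0$ is the term of largest weight in $\|M\|^2$. By $(*)$, $2(q_i+q_j)\le4q_j$. Hence $M_i=0$ for all $i>j$.

Since $l$ was arbitrary, $(\cW-w_j)\Gamma_{ij}\in\fd$ for $i>j$. As $X$ varies, the $\Gamma_{ij}$ span the elements of $\Sk_p$ supported on the blocks $(i,j)$ and $(j,i)$. So $Z\in\fd$ whenever $P\in\fd^\perp$. Consequently, the off-diagonal blocks of $Z$ are linear functions of $P_\fd$, and they have weight $0$.

\paragraph{Step 4: the off-diagonal blocks of $Z$ vanish.}
Let $F_l=I_n-\Pi_1-\dots-\Pi_{l-1}$, and define the invariant Hamiltonians
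\[
C_l=\tfrac14\|F_l\mu F_l\|^2=\tfrac14\|\pi_{\ge l}P\pi_{\ge l}\|^2+\tfrac12\|N\pi_{\ge l}\|^2,\qquad H_j=H-\sum_{l\le j}c_lC_l .
\]
Each $C_l$ is a function of $\mu,\Pi_1,\dots,\Pi_{l-1}$. By (\ref{eq:ham}), it also Poisson commutes with these matrices. So the $C_l$ commute with each other. Again by (\ref{eq:ham}),
\begin{equation}\label{eq:Hj}
\{H_j,\Pi_l\}=Y[Z,\pi_l]Y^\ft\qquad(1\le l\le j).
\end{equation}

We prove $[Z,\pi_j]=0$ by induction on $j$. Assume it holds for all smaller indices, and let $l\le j$. By (\ref{eq:Hj}), $H_{l-1}$ commutes with $\Pi_1,\dots,\Pi_{l-1}$. It commutes with $\mu$ as well, hence with $C_l$. This gives $DC_l=0$, so $H_j$ is a first integral. Therefore
\[
\{H_j,\rho_j\}=X[Z,\pi_j]X^\ft=\sum_{i>j}2\Real\big(X\pi_iZ\pi_jX^\ft\big)
\]
has degree at most $2q_j$. By Step 3, the $i$-th term has weight $q_i+q_j>2q_j$. By $(*)$, every term vanishes. As $X$ and $P$ can be chosen independently, $\pi_iZ\pi_j=0$ for $i>j$. This completes the induction.

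Thus $Z\in\fd$ for every $P$, the metric is layered, and Theorem~\ref{thm:main} is proved.\qed

\section{Geodesic frames and weighted metrics}\label{sec:app}
We return from the column space to the geodesic itself.

\begin{corollary}\label{cor:frame}
All geodesics of an invariant metric are exponential polynomials if and only if the metric is layered and all solutions of (\ref{eq:block}) are exponential polynomials. If the metric is not layered, almost no geodesic is an exponential polynomial.

Suppose the eigenvalues of $G$ have multiplicity at most two when $\KK=\R$, or are simple when $\KK=\C$. Then all geodesics are exponential polynomials if and only if the metric is layered. If $\KK=\R$ and $G$ has distinct eigenvalues, exactly $p!$ operators $\cG$ have this property.
\end{corollary}

\begin{proof}
If $Y(t)$ is an exponential polynomial, so is $Y(t)Y(t)^\ft$, and Theorem~\ref{thm:main} applies. For a layered metric, (\ref{eq:formula}) reads $Y=Y_1K$, where $Y_1(t)\in\St$ is an exponential polynomial. Since $K=Y_1^\ft Y$, the first part follows. Under the multiplicity assumption $\fd$ is abelian, so $K$ is a matrix exponential by Theorem~\ref{thm:formula}. In the last case the layers are the eigenlines of $G$ and $\fd=0$. By (\ref{eq:layer}), the operator $\cG$ and the ordering of the eigenlines determine each other.
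\end{proof}

A natural way to weight the columns in the metrics of \cite{Nguyen} is to take a positive definite $p\times p$ matrix $\Omega$ and set
\begin{equation}\label{eq:weighted}
\langle\eta,\eta\rangle=\TrR\big(\eta^\ft(\alpha_0I_n+(\alpha_1-\alpha_0)YY^\ft)\,\eta\,\Omega\big),\qquad \alpha=\alpha_1/\alpha_0 .
\end{equation}

\begin{corollary}
All geodesics of (\ref{eq:weighted}) are exponential polynomials if and only if $\Omega$ is scalar, or has exactly two eigenvalues and they are in the ratio $\alpha:(1-\alpha)$. In particular, no non-scalar weighting of the embedded metric ($\alpha=1$) or the canonical metric ($\alpha=\frac12$) has this property.
\end{corollary}

\begin{proof}
Here $G=\alpha_0\Omega$ and $\cG A=\alpha_1(A\Omega+\Omega A)$. Condition (\ref{eq:layer}) says that $\Omega=\sum\omega_j\pi_j$ and $\omega_i/\omega_j=(1-\alpha)/\alpha$ for all $i>j$. If $m\ge3$, this positive ratio equals its own square, so $\Omega$ is scalar. The cases $m=1,2$ give the stated list. In those cases $\cG$ is scalar on each diagonal block, so $A_\fd$ commutes with $P_\fd$ and $K$ is a matrix exponential.
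\end{proof}

Finally, the additional factors in (\ref{eq:formula}) cannot be merged into one. The shape of the formula in \cite{Nguyen} occurs only for equal column weights.

\begin{proposition}
Every geodesic of an invariant metric has the form $\exp(tB)\tY K(t)$, with $B\in\Sk_n$ and $K(t)\in\mathrm{U}_p$, if and only if $G$ is scalar.
\end{proposition}

\begin{proof}
If $G$ is scalar, apply Theorem~\ref{thm:formula} with $m=1$. Conversely, if all geodesics have this form, the metric is layered by Theorem~\ref{thm:main}. Moreover $\|\dot\Pi\|^2=2\Tr(SW^2)$ is constant along geodesics, where $S=N^\ft N$. Differentiating $N=\mu Y-YP$ gives $N^\ft\dot N=S(\cW P-WP)$. Hence
\[
\TrR\big(S(\cW P-WP)W^2\big)=0
\]
for all $N$ and $P$. The matrices $S$ span the $\ft$-symmetric matrices, so $(\cW P-WP)W^2$ is $\ft$-antisymmetric. For $i>j$, its $(j,i)$ block is zero and its $(i,j)$ block is $(w_j-w_i)w_j^2\pi_iP\pi_j$. Therefore $w_i=w_j$.
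\end{proof}

\section{Conclusion}
Among all invariant metrics on a real or complex Stiefel manifold with $n>p$, the layered ones are exactly those whose geodesics move their column spaces by matrix exponentials. Whenever such a formula exists, at most $p$ exponentials of size at most $2p$ suffice. So the low-rank efficiency found in \cite{Nguyen} holds for the whole class.

Two questions remain open. One is to decide when (\ref{eq:block}) has closed-form solutions for large layers. This is a question about left-invariant metrics on compact groups, and it already contains the free rigid body. The other is whether Theorem~\ref{thm:main} stays true when exponential polynomials are replaced by arbitrary elementary functions.

\end{document}
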